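\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{After Midnight --- The Price of Truthfulness\\ When Advertisers Average Their Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized second price (GSP) auction is truthful for value maximizers who check their return on investment (ROI) in every auction. Advertisers, however, check it on average, over many auctions with changing rivals. We determine how much welfare an auction can guarantee if it sees only the current bids and must be truthful for such advertisers.

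With one private number per bidder almost nothing is lost. With $n$ bidders and private, unbounded values for individual slots, the best approximation ratio is $\Theta(n)$. If the seller may draw a random auction once, before the campaign, the best ratio becomes $n^{1/3}$, up to logarithmic factors, for slots, and $\Theta(\sqrt n)$ for general environments. The lower bounds follow from a dichotomy that holds for every such auction, with no continuity or symmetry assumption.

The loss comes from averaging. When constraints are hard in every auction and allocations may be fractional, we give a randomized truthful auction that earns a constant fraction of first-best revenue in every environment, with valuations, ROI targets and budgets all private.
\end{abstract}

\section{Introduction}

For years GSP was regarded as an auction that worked in spite of theory. Wilkens, Cavallo and Niazadeh~\cite{wcn} offered a kinder reading. Advertisers buy as much value as an ROI constraint permits, and for such {\em value maximizers} GSP is truthful. They proposed to use this property as a guide when ads become too complex for the classical slot model.

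Their paper closes by observing that advertisers track average costs. That observation supports value maximization, but it also raises a difficulty. The average on a dashboard is taken over a campaign, in which one standing bid meets many different sets of rivals. The truthfulness of GSP concerns a single auction. For a profit maximizer the distinction is immaterial, since a bid that is best in each auction is best in total. A value maximizer can use the slack from one auction to overpay in another.

We ask what becomes of the program when the ROI constraint is an average. In the classical model it survives, with first prices in place of second prices. Once bidders have separate values for separate slots, it fails as badly as it could: no truthful auction has a guarantee more than a constant factor better than that of serving a single bidder. Drawing the rules at random before the campaign helps, and we determine by how much.

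\subsection{How Advertisers Keep Score}

\paragraph{Average Constraints}
A small example shows what averaging does to GSP.

\begin{example}
One slot is for sale, and a bidder is willing to pay $1$ for it. Her rival bids $0$ in half of the auctions and $3/2$ in the rest. Under GSP a truthful bid earns average value $1/2$. A bid of $2$ earns average value $1$ at average cost $3/4$, which she prefers.
\end{example}

\begin{definition}[Informal]
An auction is {\em truthful on average} if, whatever mix of rivals a bidder meets, her true valuation is her best standing bid subject to her average ROI constraint.
\end{definition}

Equivalently, honesty is a best response under every belief about the other bids. For quasilinear bidders this is just dominant-strategy truthfulness. We allow only one bid per campaign; giving the bidder more ways to deviate preserves our lower bounds.

An auction may use fresh randomness each time it runs, and the bidder averages over that too. A {\em seeded} auction also makes random choices once, before the campaign, and must be truthful on average for each seed. The optimal welfare ratios with $n$ bidders are as follows (Theorems~\ref{thm:upper}, \ref{thm:unseeded} and~\ref{thm:seeded}).

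\begin{center}
\begin{tabular}{l|c|c}
Environment & Unseeded & Seeded\\ \hline
Single parameter & $1+\epsilon$ & $1+\epsilon$\\
Matching bidders to slots & $\Theta(n)$ & $\Omega(n^{1/3})$ and $O(n^{1/3}\log^2 n)$\\
Choosing a page layout and filling it & $\Theta(n)$ & $\Theta(\sqrt n)$\\
Worst case over all environments & $\Theta(n)$ & $\Theta(\sqrt n)$
\end{tabular}
\end{center}

A good auction has two jobs. It should favor high bids over low ones, and it should treat a contested slot differently from an uncontested one. Our main structural result, Theorem~\ref{thm:dichotomy}, says roughly that for each bidder and pair of slots, an auction that is truthful on average can do only one of them. The result concerns large bids, so the lower bounds need values to be unbounded. Within each hard instance, the nonzero values differ by a factor of only $O(n)$.

\paragraph{Per-Auction Constraints}
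One might suspect that multi-parameter value maximizers are hard to serve however they keep score. Theorem~\ref{thm:hard} shows otherwise. If constraints must hold in each auction, then in the same environments a seeded auction collects $1/90$ of first-best revenue. This holds even with private budgets, provided bidders bid before seeing the seed and cannot risk exceeding a budget. We do not claim that this auction runs in polynomial time.

\subsection{Related Work}

Aggarwal et al.~\cite{ampp} observed the truthfulness of GSP on which~\cite{wcn} builds. Work on multi-parameter value maximizers has mostly imposed constraints auction by auction. Wilkens et al.~\cite{wcnt} give greedy mechanisms for unrestricted valuations, with ratio $\Theta(n)$. Fadaei and Bichler~\cite{fb} study markets with $m$ items, giving a lower bound for mechanisms that use no lotteries and a randomized $O(\sqrt m)$ approximation. Fotakis et al.~\cite{fkv} obtain related bounds in a model with verification. Lu et al.~\cite{lxz} make budgets private as well. They show that greedy matching is a truthful $2$-approximation, obtain a constant for additive bidders in large markets, and leave richer valuations open. Liu et al.~\cite{lsw} obtain half of first-best revenue when valuations are public. Our linear lower bound allows lotteries, and it holds in the very matching environment where greedy loses only a factor of $2$.

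Average constraints are standard in the literature on automated bidding, which studies equilibria of familiar auctions~\cite{abm,dmmz}, optimal mechanisms for a known prior~\cite{bdmmz}, and incentives to misreport a target or budget~\cite{amp}. The efficiency of first prices when each bidder controls one number is known from this work~\cite{dmmz}; the first row of our table is that observation. We know of no earlier determination of what prior-free truthful auctions can achieve under average constraints with private multi-parameter values.

Requiring a best response under every belief follows Bergemann and Morris~\cite{bm}. Our dichotomy is similar in spirit to the impossibility theorem of Jehiel et al.~\cite{jmmz} for interdependent values, where incentives also force certain vectors to be parallel. Our upper bounds use the partial allocation mechanism of Cole et al.~\cite{cgg} and a calculation familiar from the price of fairness~\cite{bft}. Section~\ref{sec:hard} adapts several other ideas: burning value in place of payments~\cite{hr,cgg}, randomly shifted rounding~\cite{gh}, isolation by random weights~\cite{mvv}, and checking a budget with small probability~\cite{bcmx}.

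\section{Model and Preliminaries}

There are $n\ge2$ bidders and $d$ {\em options}, which may be slots, ad formats or bundles. Bidder $i$ receives an allocation $x_i\in[0,1]^d$ and pays $p_i$. Her private valuation $v_i\in\R_+^d$ gives her value $v_i\cdot x_i$. As in~\cite{wcn}, we absorb her ROI target into $v_i$, so that value means willingness to pay.

An {\em environment} is a nonempty compact convex set $\X$ of feasible profiles $(x_1,\dots,x_n)$, closed under multiplying any one $x_i$ by a number in $[0,1]$. Thus the seller may use lotteries and may withhold an ad from part of the traffic. We write $\OPT=\max_{x\in\X}\sum_iv_i\cdot x_i$. The case $d=1$ is the single-parameter model.

\paragraph{Auctions and Truthfulness}
An auction maps bids $b_1,\dots,b_n\in\R_+^d$ to a point of $\X$ and nonnegative payments.

\begin{definition}
A result $(x_i,p_i)$ is {\em acceptable} if $p_i\le v_i\cdot x_i$. A {\em value maximizer} prefers acceptable results to unacceptable ones. Among acceptable results she prefers higher value, and at equal value a lower payment.
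\end{definition}

\begin{definition}
For a bidder and a finitely supported distribution over her rivals' bids, let $\bar x(b)$ and $\bar p(b)$ be her expected allocation and payment when she bids $b$. The auction is {\em truthful on average} if, for every bidder, distribution and valuation $v$, the result $(\bar x(v),\bar p(v))$ is acceptable and is weakly preferred to every $(\bar x(b),\bar p(b))$.
\end{definition}

A seeded auction is a distribution over auctions, and it is truthful on average if each of them is. Its {\em ratio} is the least $\rho$ such that truthful bidding gives expected welfare at least $\OPT/\rho$ on every profile.

Our lower bounds use only the following consequences of the definition. In particular, they do not use the preference for lower payments.

\begin{lemma}\label{lem:basic}
Fix an auction that is truthful on average, and a bidder. Let $\bar x$ be a finite nonnegative combination of her allocation rules against fixed rival profiles, and put $V(v)=v\cdot\bar x(v)$. Then
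\begin{equation}\label{eq:T}
(v-b)\cdot\bar x(b)\ge0\quad\Longrightarrow\quad V(v)\ge v\cdot\bar x(b).
\end{equation}
Consequently $V$ is nondecreasing, $V(tv)/t$ is nondecreasing in $t>0$, and $V(\frac{v+v'}2)\le\max\{V(v),V(v')\}$.
\end{lemma}
\begin{proof}
After rescaling, a nonzero combination is an expectation. Since $\bar p(b)\le b\cdot\bar x(b)$, the hypothesis of~\eqref{eq:T} makes the bid $b$ acceptable to $v$, which gives the conclusion. The first two consequences follow by taking $v\ge b$ and by taking $v$ a multiple of $b$. For the third, let $b$ be the midpoint; one of $v,v'$ satisfies the hypothesis.
\end{proof}

\paragraph{Slots and Layouts}
In a {\em matching environment} the options are slots and $\X$ consists of the lotteries over partial matchings of bidders to slots. In a {\em layout environment} the page has several possible layouts, each with its own slots. An option is a slot of a layout, and $\X$ consists of the lotteries over partial matchings that use a single layout.

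\section{Auctions That Are Truthful on Average}

\begin{theorem}\label{thm:upper}
Auctions that are truthful on average attain the following ratios:
\begin{itemize}
\item $1+\epsilon$ when $d=1$, for any $\epsilon>0$, without a seed;
\item $2n$ in every environment without a seed, and $3\sqrt n$ with one;
\item $O(n^{1/3}\log^2n)$ in matching environments, with a seed.
\end{itemize}
\end{theorem}

\subsection{Two Building Blocks}

The first block responds to the size of a bid. Let
\[\tau(z)=1-\frac{1}{25(1+z)},\]
which is strictly increasing on $[0,\infty)$ with values in $[24/25,1)$. An {\em index auction} fixes a nonempty compact set $Y_i\subseteq[0,1]^d$ for each bidder. Her index is $Q_i=\max_{y\in Y_i}b_i\cdot y$, attained at $y_i$ under a fixed tie-breaking rule. She receives $\tau(Q_i)f_i(Q_i,b_{-i})\,y_i$, where $f_i\ge0$ is nondecreasing in $Q_i$, and pays her declared value for it.

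\begin{lemma}\label{lem:index}
Every feasible index auction is truthful on average.
\end{lemma}
\begin{proof}
Put $F(Q)=\tau(Q)\E f_i(Q,b_{-i})$. The truth, with index $Q$, gives value and payment $F(Q)Q$. Consider a bid with index $Q'$ attained at $y'$. If $F(Q')=0$, it gets nothing and pays nothing, which is no improvement. Otherwise it is acceptable only if $Q'\le v\cdot y'$, and $v\cdot y'\le Q$. Its value is at most $F(Q')Q$. This is less than $F(Q)Q$ if $Q'<Q$, while if $Q'=Q$ the payment is unchanged.
\end{proof}

The second block responds to congestion. The {\em partial allocation mechanism}~\cite{cgg} discards bidders who value every feasible allocation at zero. It chooses $x\in\X$ to maximize the product of the remaining values $u_i=v_i\cdot x_i$. It charges nothing, and it multiplies $x_i$ by
\[\prod_{h\ne i}u_h\Big/\max_{x'\in\X}\prod_{h\ne i}v_h\cdot x'_h .\]

\begin{lemma}\label{lem:pa}
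Partial allocation is truthful on average. For every $x'\in\X$ its welfare is at least $\big(\sum_i\sqrt{v_i\cdot x'_i}\big)^2/(en)$.
\end{lemma}
\begin{proof}
A bidder's value is the product of all values divided by a number she cannot affect. Honesty therefore maximizes it against every rival profile, and there are no payments.

Let $n'$ bidders remain. First-order optimality gives $\sum_iv_i\cdot x'_i/u_i\le n'$ for all $x'\in\X$. By the AM--GM inequality each multiplier is at least $(1-1/n')^{n'-1}\ge1/e$; it equals $1$ if $n'=1$. By Cauchy--Schwarz, $(\sum_i\sqrt{v_i\cdot x'_i})^2\le n'\sum_iu_i$.
\end{proof}

\subsection{Choosing Between Them}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
{\em Single parameter.} Take $Y_i=\{1\}$ and let $f$ be a welfare-maximizing allocation rule, which is monotone. Replace $25$ by a large enough constant in $\tau$.

{\em General environments.} Let $Y_i$ be the set of allocations feasible for $i$, and serve only the highest index $M$, breaking ties by name. The welfare is at least $M/2\ge\OPT/(2n)$. No bidder's value exceeds $M$, so partial allocation has welfare at least $\OPT^2/(enM)$. Let the seed be a fair coin that picks one of the two auctions. By AM--GM the expected welfare is at least $\OPT/\sqrt{2en}$.

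{\em Matchings.} Let $m=\lceil n^{1/3}\rceil$ and $h_n=\sum_{r\le n}1/r$. With probability $1/2$ the seed picks partial allocation. Otherwise it {\em allows} each bidder--slot pair independently with probability $1/(2m)$. Bidder $i$'s index $Q_i$ is her value for her favorite allowed slot $j_i$; a bidder with no allowed slot is discarded. She gets $j_i$ with probability $\tau(Q_i)/(h_nR_i)$, where
\[R_i=1+\max_{j\text{ allowed for }i}\#\{h\ne i:\ j_h=j,\ Q_h\ge Q_i\}.\]
This is an index auction. It is feasible because the $r$th highest bidder on a slot has $R_i\ge r$.

Assume $\OPT>0$. Sorting the values in an optimal matching gives $k$ and $t$ such that $k$ bidders have value at least $t$ in it and $kt\ge\OPT/h_n$. If $k\ge m^2$, partial allocation earns $k^2t/(en)\ge kt/(em)$, which suffices. So assume $k<m^2$.

Say that $i$ {\em claims} $j_i$ if $Q_i\ge t$. Let $\ell_j$ count the claims on slot $j$, and let $Z$ count the claimed slots. Condition on all the $j_i$, and consider the $\min\{Z,m\}$ slots with the most claims. For a bidder who claims one of them, $j$, each other slot is allowed with conditional probability at most $1/(2m)$. So with probability at least $1/2$ none of the other selected slots is allowed, and then $R_i\le1+\ell_j\le2\ell_j$. Each selected slot thus contributes $\Omega(t/h_n)$ in expectation. It remains to show $\E\min\{Z,m\}=\Omega(k/m)$.

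Each of a bidder's $m$ favorite slots is her $j_i$ with probability at least $1/(4m)$. Suppose at least half of our $k$ bidders have their optimal slot among their $m$ favorites. These bidders claim their distinct optimal slots independently, each with probability at least $1/(4m)$. Otherwise, at least half of the $k$ bidders value all $m$ favorites at $t$ or more. Expose these one at a time: while fewer than $m/2$ slots are claimed, each claims a new one with probability at least $1/8$.

In both cases $\min\{Z,m/2\}$ stochastically dominates $\min\{X,m/2\}$, where $X$ is binomial with parameters $\lceil k/2\rceil$ and $1/(8m)$. Its mean $\mu$ lies in $[k/(16m),m/8]$. Since $\min\{X,m/2\}\ge X-X^2/(2m)$ and $\E X^2\le\mu+\mu^2$, we get $\E\min\{Z,m\}\ge7\mu/16$.
\end{proof}

\section{Averaging Is Expensive}

Each building block does one of an auction's two jobs, and the seed picks only one block. We now show that the two jobs cannot be combined.

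\subsection{A Dichotomy}

Fix a bidder. For a rival profile $s$, let $q_s(j,t)$ be her allocation of option $j$ when she bids $te_j$, that is, $t$ for option $j$ and zero for all others. By Lemma~\ref{lem:basic} it is nondecreasing in $t$.

\begin{theorem}\label{thm:dichotomy}
Fix an auction that is truthful on average, and a bidder. There are numbers $a_1,\dots,a_d$ with the following property. For all $H\ge1$ and $\delta>0$, and all sufficiently large $T$, every pair $(j,j')$ with $a_j\le a_{j'}$ satisfies at least one of these conditions:
\begin{itemize}
\item {\em (rigid)} for every $s$, \ $q_s(j,T)\le8q_s(j',10T)+\delta$;
\item {\em (blind)} for every $s$, \ $q_s(j,T)\le2q_s(j,T/H)+8q_s(j',T/H)+\delta$.
\end{itemize}
\end{theorem}

In the rigid case the auction cannot offer $j$ without also offering $j'$, however contested $j'$ is. In the blind case it cannot offer $j$ to a high bid without offering $j$ or $j'$ to a far lower one. Before the proof, we record what the two cases have in common.

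\begin{corollary}\label{cor:both}
Under the same conditions, every $s$ satisfies
\[q_s(j,T)\le2q_s(j,T/H)+8q_s(j',10T)+\delta.\]
\end{corollary}

The idea is that, against a fixed reference distribution, a very high bidder has nothing left to gain by scaling up her bid. Tilting her bid then creates slack there, which she can spend against other rivals. Wherever her allocation against those rivals points in a different direction, it must therefore also be insensitive to scale.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
{\em A reference distribution.} For each option that the bidder ever receives in positive amount, choose one rival profile at which this happens. If there is no such option, the theorem is trivial. Let $\bar x_0$ be her average allocation rule against the chosen profiles, and set
\[A(w)=\sup_b\,w\cdot\bar x_0(b),\qquad a_j=A(e_j).\]
The function $A$ is convex. If $w\cdot\bar x_0(b)>0$, then~\eqref{eq:T} applies to $Tw$ and $b$ for large $T$. Hence
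\begin{equation}\label{eq:sat}
w\cdot\bar x_0(Tw)\to A(w)\qquad\text{as }T\to\infty.
\end{equation}
A pair with $a_j=0$ or $j=j'$ is rigid. So if the theorem fails, there are $H,\delta$, distinct options with $0<a_j\le a_{j'}$, and a sequence $T_r\to\infty$, with profiles $s^0_r$ violating rigidity and profiles $s^1_r$ violating blindness.

{\em Passing to a limit.} Identify $w\in\R_+^2$ with $w_1e_j+w_2e_{j'}$, and keep only these two coordinates of each allocation. Take the following pointwise limits along a fixed free ultrafilter on the indices $r$. For $\theta\in[0,1]$, let $x^\theta(w)$ be the limit of her expected allocation at the bid $T_rw$, when she faces $s_r^1$ with probability $\theta$ and $s_r^0$ otherwise. Let $y(w)$ be the limit of $\bar x_0(T_rw)/a_{j'}$. Divide $A$ by $a_{j'}$ as well. Then $x^\theta(w),y(w)\in[0,1]^2$, and by~\eqref{eq:sat},
\begin{equation}\label{eq:sub}
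w\cdot y(w)=A(w)\ge w_2,\qquad z\cdot y(w)\le A(z)\quad\text{for all }z.
\end{equation}
In particular, $y(w)$ is a subgradient of $A$ at $w$.

Fix $\theta$ and drop it from the notation. The function $V(w)=w\cdot x(w)$ inherits the three consequences in Lemma~\ref{lem:basic}. For every $\kappa\ge0$, applying~\eqref{eq:T} to combinations that include $\bar x_0$ and taking limits gives
\begin{equation}\label{eq:L}
(z-w)\cdot\big(x(w)+\kappa y(w)\big)>0\ \Longrightarrow\
V(z)\ge z\cdot x(w)-\kappa\big[A(z)-z\cdot y(w)\big].
\end{equation}
Put $\beta=V(0,10)/10\le1$ and
\[W(w)=\max\{V(w),\,2\beta w_2\}\qquad\text{on}\qquad\Omega=\{w:\ 0<3w_1<w_2<5\}.\]
We will show that $W(tw)=tW(w)$ for $w\in\Omega$ and $0<t\le1$.

{\em The two allocations are not parallel.} Call $w\in\Omega$ {\em active} if $V(w)>2\beta w_2$, and write $x=x(w)$ and $y=y(w)$. At an active point, $V(0,2w_2)\le2\beta w_2<V(w)$. By~\eqref{eq:L} with $\kappa=0$ and $z=(0,2w_2)$, this forces $2w_2x_2\le V(w)$, that is, $w_2x_2\le w_1x_1$. Also~\eqref{eq:sub} gives $w_2y_2\ge w_2-w_1$. Therefore
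\begin{equation}\label{eq:np}
x_1>0,\qquad x_2\le x_1/3,\qquad y_1\le1,\qquad y_2\ge2/3.
\end{equation}
In particular $x_1y_2-x_2y_1>0$, so $x$ and $y$ are linearly independent.

{\em $W$ is locally Lipschitz.} Let $f=(-1,2)$ and $g=(2,-5)$, and consider steps of size $\epsilon>0$ that stay in $\Omega$. At an active $w$ we have $g\cdot x>0$, so $V(w+\epsilon g)\ge V(w)$. We also have $f\cdot(x+4y)>0$. For $z=w+\epsilon f$, \eqref{eq:sub} gives
\[A(z)-z\cdot y(w)\le(z-w)\cdot(y(z)-y(w))\le3\epsilon,\]
so~\eqref{eq:L} yields $V(z)\ge V(w)-13\epsilon$. At an inactive point $W(w)=2\beta w_2$, and either step lowers $W$ by at most $10\epsilon$.

Thus, from any point of $\Omega$, a step along $f$ or $g$ lowers $W$ by at most $13\epsilon$, and a step along a positive coordinate direction does not lower it. These four directions positively span the plane, since $5f+2g=(-1,0)$ and $2f+g=(0,-1)$. Hence $W$ is locally Lipschitz.

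{\em $W$ is homogeneous.} By Rademacher's theorem, $W$ and $A$ are both differentiable at almost every $w\in\Omega$. Consider such a point. If it is inactive, it minimizes the nonnegative function $W-2\beta w_2$, so $\nabla W=(0,2\beta)$.

If it is active, take any direction $h$ with $h\cdot x>0$ or $h\cdot y>0$. For a suitable fixed $\kappa$, \eqref{eq:L} applies to $z=w+\epsilon h$. The bracket in~\eqref{eq:L} is $o(\epsilon)$, because $\nabla A(w)=y$. Thus $(\nabla W-x)\cdot h\ge0$ on both half-planes. This makes $\nabla W-x$ a multiple of both $x$ and $y$, so $\nabla W=x$.

In either case $w\cdot\nabla W(w)=W(w)$. By Fubini's theorem and absolute continuity, $W(tw)/t$ is constant along almost every ray in $\Omega$. By continuity it is constant along every ray.

{\em The contradiction.} Restore $\theta$ and let $u=(1,4)\in\Omega$. The failure of rigidity gives $V^0(u)\ge V^0(1,0)\ge8\beta^0+\delta$. Both $V^\theta$ and $\beta^\theta$ are affine in $\theta$, so $u$ is active for all small $\theta\ge0$. For these $\theta$, homogeneity of $W^\theta$ shows that $tu$ is also active and that $V^\theta(tu)=tV^\theta(u)$ for $0<t\le1$. This identity is affine in $\theta$, so it holds for $\theta=1$ too.

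Finally, $u/(8H)$ is the midpoint of $(\frac1{4H},0)$ and $(0,\frac1H)$. Therefore
\[V^1(1,0)\le V^1(u)=8H\,V^1\!\big(\tfrac u{8H}\big)\le\max\big\{2H\,V^1(\tfrac1H,0),\ 8H\,V^1(0,\tfrac1H)\big\}.\]
The failure of blindness says that $V^1(1,0)$ exceeds the sum of the last two quantities by at least $\delta$, a contradiction.
\end{proof}

\subsection{Auctions Without a Seed}

\begin{theorem}\label{thm:unseeded}
In the matching environment with $n+1$ slots, every unseeded auction that is truthful on average has ratio at least $n/131$.
\end{theorem}
\begin{proof}
Suppose the ratio is $\rho<n/131$. Apply Theorem~\ref{thm:dichotomy} with $H=n$ and $\delta=1/n$, and take $T$ large enough for all bidders.

{\em Most bidders are not blind.} Fix distinct slots $j,j'$, and let each bidder independently bid $(T/n)e_j$ or $(T/n)e_{j'}$ with equal probability. The two slots have total supply $2$. So the expectations of $q_s(j,T/n)+q_s(j',T/n)$, summed over bidders, are at most $4$. At least $3n/4$ bidders therefore have a rival profile $s$ of this form at which that quantity is at most $16/n$.

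If such a bidder bids $Te_j$ against $s$, then $\OPT\ge T$ and her rivals get value at most $2T/n$. Hence $q_s(j,T)\ge1/\rho-2/n>129/n$, so $(j,j')$ is not blind for her. By the same argument neither is $(j',j)$. One of the two ordered pairs is thus rigid for her.

{\em Rigid bidders are badly served.} Label the slots $j_0,\dots,j_n$ uniformly at random, and let $I$ be the set of bidders $i$ for whom $(j_i,j_0)$ is rigid. Then $\E|I|\ge3n/8$; fix a labeling with $|I|\ge3n/8$. Let each $i\in I$ independently have valuation $Te_{j_i}$ or $10Te_{j_0}$ with equal probability, and let the others have valuation zero. Then $\E\,\OPT\ge3nT/16$.

The bidders who want $j_0$ receive at most one unit of it in total. By rigidity, those who want their own slots receive at most $8+n\delta/2$ units in expectation. The expected welfare is at most $18.5\,T$, so $\rho\ge3n/296>n/131$, a contradiction.
\end{proof}

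A matching environment is a layout environment with one layout, so this settles the unseeded column of the table.

\subsection{Seeded Auctions}

The last proof used two kinds of instance, and a seed can prepare for each half of the time. We now need a single distribution that is hard for every seed.

\begin{theorem}\label{thm:seeded}
Every seeded auction that is truthful on average has ratio at least
\begin{itemize}
\item $k/124$ in the environment with $n^2$ layouts of $k=\lfloor\sqrt n\rfloor$ slots each;
\item $m/88$ in the matching environment with $m^2+m$ slots, where $m=\lfloor n^{1/3}\rfloor$.
\end{itemize}
\end{theorem}
\begin{proof}
{\em The instance.} We first draw two sets of options, $G$ and $P$, with $|G|=k$. For layouts, $G$ is the set of slots of a uniformly random layout and $P$ is the set of all options. For matchings, $P$ is a uniformly random set of $m$ slots, $G$ is its complement, and $k=m^2$. Given these sets, each bidder is independently
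\begin{itemize}
\item {\em high} with probability $k/(3n)$, with value $T$ for one uniform option in $G$;
\item {\em low} with probability $1/3$, with value $T/k$ for one uniform option in $G$;
\item a {\em blocker} with probability $1/3$, with value $10T$ for one uniform option in $P$.
\end{itemize}
All other values are zero. Each option in $G$ has a high bidder with probability at least $1-e^{-1/3}$, so $\E\,\OPT\ge kT/4$.

We use two properties of the instance. First, the expected number of blockers who can be satisfied together is at most a number $c$. For matchings $c=m$. For layouts $c=3/2$, because the largest number of blockers on one layout is at most one plus the number of pairs who share a layout.

Second, fix any numbers $a_j$, and let $j$ be uniform in $G$. Except with probability $\epsilon$, at least an $\epsilon$ fraction of the $j'\in P$ have $a_{j'}\ge a_j$. For layouts this holds with $\epsilon=1/k$, since $j$ is uniform over all options. For matchings it holds with $\epsilon=1/m$, since $j$ is the strict maximum of $P\cup\{j\}$ with probability at most $1/(m+1)$.

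{\em One seed.} Fix the seed and $\delta>0$. Take $T$ large enough that Corollary~\ref{cor:both} holds for all bidders with $H=k$. Low bidders contribute welfare at most $T$, and blockers at most $10cT$ in expectation.

For bidder $i$, let $\pi_i$, $\lambda_i$ and $\beta_i$ be her expected allocation of the option she wants, conditional on being high, low and a blocker respectively. Feasibility gives $\sum_i\lambda_i\le3k$ and $\sum_i\beta_i\le3c$. Given $(G,P)$, her rivals' profile $s$ is independent of her own type. Outside the exceptional event above, some $j'$ with $a_{j'}\ge a_j$ has $q_s(j',10T)$ at most $1/\epsilon$ times its average over $P$. Corollary~\ref{cor:both} therefore gives
\[\pi_i\le\epsilon+2\lambda_i+8\beta_i/\epsilon+\delta.\]
High bidders contribute $T\frac k{3n}\sum_i\pi_i$. As $\delta$ was arbitrary,
\[\limsup_{T\to\infty}\frac{\E[\text{welfare}]}T\le1+10c+\frac{k\epsilon}3+\frac{2k^2}n+\frac{8ck}{n\epsilon}.\]
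The right side is less than $31$ for layouts and less than $22m$ for matchings.

{\em All seeds.} Welfare divided by $T$ never exceeds $10n$. By the reverse Fatou lemma along integer $T$, the same bounds hold after averaging over the seed. Comparing with $\E\,\OPT\ge kT/4$ finishes the proof.
\end{proof}

\section{Per-Auction Constraints Are Cheap}\label{sec:hard}

We now return to constraints that hold in each auction, and we add a private budget $B_i\in(0,\infty]$. A result is acceptable if $p_i\le\min\{B_i,v_i\cdot x_i\}$. Even a fully informed seller then earns at most the {\em liquid welfare}
\[\mathrm{LW}=\max_{x\in\X}\sum_i\min\{B_i,v_i\cdot x_i\}.\]

\begin{theorem}\label{thm:hard}
In every environment there is a seeded auction, taking reports of valuations and budgets, with the following properties.
\begin{enumerate}
\item For every seed and all rival reports, a bidder's truthful result is acceptable and is weakly preferred to the result of any report $(v',B')$ with $B'\le B_i$.
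\item A report $(v',B')$ with $B'>B_i$ either always gives the same result as $(v',B_i)$, or is charged more than $B_i$ with positive probability.
\item Under truthful reports, the expected revenue is at least $\mathrm{LW}/90$.
\end{enumerate}
\end{theorem}

Without budgets, the auction is thus truthful for every seed. With budgets, honesty is dominant for a bidder who reports before seeing the seed and must meet her constraints almost surely.

\subsection{The Ladder Auction}

Each bidder independently draws a {\em ladder}. Its type is $k\ge1$ with probability $k2^{-k-1}$. Its {\em rungs} are the numbers $5^{k(m+\xi)}$ for $m\in\mathbb Z$, where $\xi$ is uniform in $[0,1)$. The {\em weight} of a rung $r$ is $\gamma_kr$, where $\gamma_k=1-2^{-k}$. Sparser ladders thus have slightly heavier rungs.

Define $K_i\ge B_i$ by $\tau(K_i)K_i=B_i$, with $K_i=\infty$ if $B_i=\infty$. Let $\sigma_i(z)$ be the weight of the highest rung not exceeding $\min\{z,K_i\}$, with $\sigma_i(0)=0$. Bidder $i$'s {\em score} is
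\[\phi_i(u)=\int_0^u\sigma_i(z)\,\frac{dz}z,\]
an increasing bijection of $[0,\infty)$.

\begin{definition}
The {\em ladder auction} proceeds as follows, using reported valuations and budgets.
\begin{enumerate}
\item With probability $1/100$, discard all bidders but one, chosen uniformly.
\item Choose the lexicographically first $x\in\X$ maximizing $\sum_i\phi_i(u_i)$, where $u_i=v_i\cdot x_i$.
\item Let $c_i=\max_{x'\in\X}\sum_{h\ne i}\phi_h(v_h\cdot x'_h)-\sum_{h\ne i}\phi_h(u_h)$. Define $g_i$ by $\phi_i(g_i)=\phi_i(u_i)-c_i$, and put $y_i=\min\{g_i,K_i\}$.
\item Give $i$ the allocation $\tau(y_i)(g_i/u_i)x_i$, or nothing if $u_i=0$, and charge $\tau(y_i)y_i$.
\end{enumerate}
\end{definition}

The number $c_i$ is the Vickrey--Clarke--Groves (VCG) price for the scores, so $0\le c_i\le\phi_i(u_i)$ and $0\le g_i\le u_i$. If a different report or ladder for bidder $i$ leads to $x'$ and $c'_i$, the usual VCG argument gives
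\begin{equation}\label{eq:vcg}
\phi_i(g_i)\ge\phi_i(v_i\cdot x'_i)-c'_i.
\end{equation}

\subsection{Incentives and Revenue}

The danger is that $c_i$ nearly cancels the score, leaving the bidder almost nothing. The ladders are designed to make this unlikely.

\begin{lemma}\label{lem:ladder}
Fix the reports, the participating bidders and the other ladders. In expectation over participant $i$'s ladder, $\E[y_i]\ge\frac12\E[\sigma_i(u_i)]$.
\end{lemma}
\begin{proof}
Drop the subscript $i$. For each $k$ and $w>0$, exactly one ladder of type $k$ has a rung of weight $w$. By a change of variables, a set $L\subseteq(0,\infty)$ of Lebesgue measure $|L|$ satisfies
\begin{equation}\label{eq:count}
\E\Big[\mathbf 1\{\text{type }k\}\sum_{\text{weights }w\in L}w\Big]=\nu_k|L|,\qquad\nu_k=\frac{2^{-k-1}}{\ln5}.
\end{equation}
Let $L_k$ be the set of $w$ for which that ladder gives $\sigma(u)=w$, and let $L_0=\emptyset$. Then $\E[\sigma(u)]=\sum_k\nu_k|L_k|$.

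Take $w\in L_k$, with its rung $r=w/\gamma_k\le\min\{u,K\}$. Summing over the lower rungs gives
\[\phi(u)=w\big(\theta_k+\ln(u/r)\big),\qquad\theta_k=\frac{k\ln5}{5^k-1}.\]
We have $\theta_k\le\ln(\gamma_{k+1}/\gamma_k)$. For $k=1$ this says $5\le(3/2)^4$. For $k\ge2$ the right side is at least $1/(2^{k+1}-1)$, and $k(2^{k+1}-1)\ln5\le5^k-1$ by induction.

Now use primes for the ladder of type $k+1$ with a rung of weight $w$. That rung is $r'=w/\gamma_{k+1}<r$, and
\[\phi'(u)-\phi'(r')\ge w\ln(u/r')\ge\phi(u)\ge c.\]
By~\eqref{eq:vcg}, $\phi'(g')\ge\phi'(u)-c\ge\phi'(r')$. Hence $y'\ge w/\gamma_{k+1}$.

So on any ladder of type $k$, every weight in $L_{k-1}$ is at most $\gamma_ky$. These weights sum to at most $\gamma_ky/(1-5^{-k})\le y$. By~\eqref{eq:count}, $\E[y]\ge\sum_k\nu_{k+1}|L_k|=\frac12\E[\sigma(u)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
{\em Part 1.} Drop the subscript $i$. The truthful value is $\tau(y)g$, and the payment $\tau(y)y$ is at most both this value and $B$. Use primes for an acceptable misreport with $K'\le K$. If $g'=0$, it gets nothing and pays nothing, which is no improvement.

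Otherwise let $\lambda=v\cdot x'_i/u'$. The misreport has true value $\tau(y')\lambda g'$, so acceptability gives $\lambda g'\ge y'$. We claim that
\[\min\{\lambda z,K\}\ge\min\{z,K'\}\qquad\text{for all }z\ge g'.\]
This is clear if $\lambda\ge1$. If $\lambda<1$, then $y'<g'$, so $K'=y'\le\lambda z$. It follows that
\[\phi(\lambda u')-\phi(\lambda g')=\int_{g'}^{u'}\sigma(\lambda z)\frac{dz}z\ge\int_{g'}^{u'}\sigma'(z)\frac{dz}z=c'.\]
By~\eqref{eq:vcg}, $g\ge\lambda g'$, and hence $y\ge y'$. So $\tau(y)g\ge\tau(y')\lambda g'$. Equality forces $y=y'$, and then the payments agree.

{\em Part 2.} Let $Q'=\max_{x\in\X}v'\cdot x_i$. If $Q'\le K$, raising the cap above $K$ changes nothing. If $Q'>K$, then whenever the bidder is the only participant she has $y'=\min\{Q',K'\}>K$ and pays more than $B$.

{\em Part 3.} Suppose nobody is discarded. Let $x^*$ attain $\mathrm{LW}$, and put $\ell_i=\min\{B_i,v_i\cdot x_i^*\}$. The feasible profile $(x+x^*)/2$ gives $i$ value at least $\max\{u_i,\ell_i\}/2$. If $u_i\le\ell_i/4$, moving to it raises her score by at least $\sigma_i(\ell_i/4)\ln2$. Otherwise it lowers her score by at most $\sigma_i(u_i)\ln2$, and $\sigma_i(u_i)\ge\sigma_i(\ell_i/4)$. In both cases the change is at least $(\sigma_i(\ell_i/4)-2\sigma_i(u_i))\ln2$. Since $x$ maximizes the total score,
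\[\sum_i\sigma_i(u_i)\ge\tfrac12\sum_i\sigma_i(\ell_i/4).\]
For fixed $z\le K_i$, \eqref{eq:count} gives $\E[\sigma_i(z)]=\mu z$, where
\[\mu=\sum_k\nu_k\gamma_k(1-5^{-k})=\frac{52}{171\ln5}>0.188.\]
Lemma~\ref{lem:ladder} now gives $\E\sum_iy_i\ge\mu\,\mathrm{LW}/16$. The expected revenue is at least $\frac{99}{100}\cdot\frac{24}{25}\cdot\frac\mu{16}\,\mathrm{LW}\ge\mathrm{LW}/90$.
\end{proof}

\section{Conclusion}

Whether truthfulness for value maximizers can guide the design of richer ad auctions depends on the period over which ROI is measured. If that period is one auction, truthfulness costs a constant factor in every environment. If it is a campaign, it costs a polynomial factor already when bidders have separate values for separate slots.

The assumptions of our lower bounds show the ways out. A platform can reduce each advertiser's report to one number, as per-click bidding does. It can run a mechanism over the whole campaign, so that each auction depends on more than its own bids. It can use prior knowledge of the scale of values, or it can give up truthfulness and study equilibria. We leave open the optimal ratio when values lie in a known bounded range, and the logarithmic gap for seeded matching auctions.

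\end{document}
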